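# Fast and Optimal Rates for Extreme Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint learning of $T$ linear ranking functions from $m$ pairwise comparisons, when the $d\times T$ parameter matrix has nuclear norm at most $\mathcal W$ and the sampling distribution is arbitrary. The guarantee of Cheng, Davidson and Hsieh for this model decays like $1/\sqrt m$, as do the later bounds for inductive matrix completion. We prove a bound that contains the best of these rates and becomes faster when the labels are informative. Let $D=\mathcal W\sqrt{T+d}$. If the true preferences have unit margin and each label is flipped with probability at most $(1-h)/2$, the excess ranking error is $O\big(D\sqrt{\log(e+mh^2/D)}/(hm)\big)$. A minimax lower bound shows that this is optimal in the low-rank regime, including the square root of the logarithm. We also show that, for every Lipschitz loss, the range of the loss in the leading term of the earlier bounds can be replaced by the training loss, up to a logarithmic factor.

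## 1. Introduction

A personalized ranking system needs one ranking function per user, but it observes few comparisons from each. Factorization RankSVM (Cheng et al., 2018) shares data among users by stacking their weight vectors in a matrix of small nuclear norm. For $n$ items and a Lipschitz loss bounded by $\mathcal B$, the main theorem of that paper bounds the excess ranking error by an empirical excess loss plus

$$O\left(\frac{\min\big\{\sqrt{\mathcal W\mathcal B(\sqrt T+n)},\ \mathcal W\log d\big\}}{\sqrt m}+\mathcal B\sqrt{\frac{\log(1/\delta)}m}\right).\tag{1}$$

The analysis of inductive matrix completion by Ledent et al. (2021) replaces $\sqrt T+n$ by $\sqrt{T+d}$, up to logarithmic factors.

However, both bounds charge the same amount for nearly random labels as for labels that the model fits well. The usual tools for faster rates need a smooth loss or nearly uniform sampling. The hinge loss is not smooth, and user activity is far from uniform. We show that neither assumption is needed. This paper makes four contributions.

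- We bound the excess ranking error under every distribution. The bound recovers the best known rate without logarithmic factors, and it has order $\sqrt{\log m}/m$ under bounded noise (Theorem 1).
- Under the assumptions of (1) alone, we prove a bound that shrinks with the training loss (Theorem 2).
- We prove matching lower bounds, so the factor $\sqrt{\log}$ is exact (Theorem 3).
- We prove that joint training can beat every method that treats users separately (Lemma 4). Cheng et al. compared upper bounds only.

## 2. Related Work

**Nuclear norm bounds under arbitrary sampling.** Shamir & Shalev-Shwartz (2014) proved distribution-free $1/\sqrt m$ bounds for matrix completion without features. Ledent et al. (2021) extended them to side information, and theirs is the closest result to ours. It applies here by treating a pair of items as a column whose feature is the difference of the two item features.

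**Optimistic rates.** Srebro et al. (2010) gave bounds that improve with the training loss, for smooth losses and for margin errors. Applied to clipped scores together with the bound of Ledent et al., their method leads to a noiseless rate $D/m$ up to several logarithmic factors. It covers neither non-smooth losses nor fast rates for the excess error under noise. Larsen & Schalburg (2025) proved the tight margin bound for Euclidean balls. Its complexity here is $\mathcal W^2$, which does not reflect the low-rank structure.

**Bounded noise.** For classes of VC dimension $V$, Massart & Nédélec (2006) proved the rate $V(1+\log(mh^2/V))/(hm)$. They used sparse label patterns to show that the logarithm can be necessary. Our lower bound adapts that idea, and its noiseless part follows the unseen-points argument used by Grønlund et al. (2020). In our problem $V$ can be as large as $Td$. Alquier et al. (2019) obtained fast rates for hinge-loss matrix completion when sampling is nearly uniform and the Bayes sign matrix has low rank.

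**PAC-Bayesian analysis.** Perturbing a predictor to obtain margin bounds goes back to Langford & Shawe-Taylor (2002). Audibert & Bousquet (2007) combined PAC-Bayesian bounds with chaining. Our prior is the spectral Student prior analyzed by Dalalyan (2020), with a larger exponent, and Lemma 2(iii) is a variant of his estimate for its translates. Multi-scale approximations with relative error also appear in work on restricted isometries (Haviv & Regev, 2017). Our new step is to soft-threshold the chain. This makes its total variance proportional to the mean absolute loss, while the divergences sum over scales to the nuclear norm.

*Table 1. Remainder terms for fixed loss and confidence, with $D=\mathcal W\sqrt{T+d}$.*

| Result | Labels | Remainder |
|---|---|---|
| Cheng et al. (2018) | arbitrary | $\min\{\sqrt{\mathcal W(\sqrt T+n)},\mathcal W\log d\}/\sqrt m$ |
| Ledent et al. (2021) | arbitrary | $\tilde O(\sqrt{D/m})$ |
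| Larsen & Schalburg (2025) | noiseless, unit margin | $\mathcal W^2\log(em/\mathcal W^2)/m$ |
| This paper | arbitrary | $\sqrt{D/m}$ |
| This paper | bounded noise, $0<h\le1$ | $D\sqrt{\log(e+mh^2/D)}/(hm)$ |

## 3. Problem Setting

There are $T$ users and $n$ items with features $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$, where $\|\boldsymbol x_j\|\le1$. An observation $z=(i,j,k,y)$ records the outcome $y\in\{\pm1\}$ when user $i$ compares items $j$ and $k$. We receive $m$ independent observations from an unknown distribution $P$. We write $Pg$ for the expectation of a function $g$ and $P_mg$ for its sample average.

A matrix $W=[\boldsymbol w_1,\dots,\boldsymbol w_T]$ gives the scores $f_W(i,j,k)=\boldsymbol w_i^\top(\boldsymbol x_j-\boldsymbol x_k)$. With $\operatorname{sign}(0)=1$, the ranking error is $R(f)=P(\operatorname{sign}f\ne y)$. Define

$$\beta=\mathbb E[y\mid i,j,k],\qquad f^*=\operatorname{sign}\beta,\qquad R^*=R(f^*),\qquad \mu(h)=P(|\beta|<h).$$

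For a loss $\ell$, the expected and empirical risks are $R_\ell$ and $\hat R_\ell$, and $R_\ell^*=\inf_fR_\ell(f)$.

Let $r\ge1$ be the dimension of the span of the differences $\boldsymbol x_j-\boldsymbol x_k$, so that $r\le\min(d,n-1)$. From now on

$$N=T+r,\qquad D=\mathcal W\sqrt N .$$

The class $\mathcal P(\mathcal W,h)$ consists of the distributions for which $\mu(h)=0$ and some $W^*$ with $\|W^*\|_*\le\mathcal W$ satisfies $f^*f_{W^*}\ge1$ almost surely. The margin is what gives the norm constraint meaning, since $W^*$ could otherwise be rescaled.

Logarithms are natural. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

## 4. Algorithm

We analyze the constrained form of Factorization RankSVM, which is the estimator in (1):

$$\hat W\in\arg\min\{\hat R_\ell(f_W):\ \|W\|_*\le\mathcal W\}.\tag{2}$$

Three losses are of particular interest. The hinge loss $(1-ya)_+$ and the squared hinge loss $(1-ya)_+^2$ make (2) convex. The ramp loss $\min\{2,(1-ya)_+\}$ does not. Theorems 1 and 2 hold simultaneously for all feasible $W$. They therefore also cover any feasible output $UV^\top$ of alternating minimization, whether or not it is a global optimum.

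## 5. Sample Complexity Analysis

All proofs are in the appendix.

**Sample complexity of the joint model.** The starting point is a PAC-Bayesian inequality of standard type.

**Lemma 1.** *Fix a bounded measurable function $H(\omega,z)$, a distribution $\pi$ for $\omega$, and $\lambda>0$. With probability at least $1-\delta$, every distribution $\rho$ satisfies*

$$\big|\mathbb E_{\omega\sim\rho}(P-P_m)H\big|\le\frac\lambda2\,\mathbb E_{\omega\sim\rho}(P+P_m)H^2+\frac{\mathrm{KL}(\rho\|\pi)+\log(2/\delta)}{\lambda m}.$$

We apply it to a perturbation that changes each score only slightly and is cheap to translate by a matrix of low rank. We write $\sigma_a(A)$ for the singular values of $A$.

**Lemma 2.** *There are a distribution $\pi$ on $\mathbb R^{r\times T}$ and a random matrix $Z\in\mathbb R^{r\times T}$ such that*

*(i) $\|Z\|_{\rm op}\le10$;*

*(ii) $\mathbb E\exp\big(N(u^\top Zv)^2/25\big)\le4$ whenever $\|u\|,\|v\|\le1$;*

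*(iii) $\mathrm{KL}\big(\mathrm{Law}(A+Z)\,\|\,\pi\big)\le\log2+\frac{5N}2\sum_a\log(1+\sigma_a(A)^2)$ for every $A$.*

Using this perturbation at all scales gives the key estimate.

**Lemma 3 (Relative deviation).** *Let $g(a,z)$ be $L$-Lipschitz in $a\in\mathbb R$, with $|g|\le\mathcal B$, and put $g_W(z)=g(f_W(i,j,k),z)$. Fix $\eta>0$ and $\Lambda\ge1$. With probability at least $1-\delta$, every $W\in\mathbb R^{d\times T}$ satisfies*

$$|Pg_W-P_mg_W|\le\eta\big(P|g_W|+P_m|g_W|+\mathcal Be^{-\Lambda}\big)+\frac{48}{\eta m}\Big(700\,\Psi_\Lambda(W)+\mathcal B\log\frac{32}\delta\Big),$$

*where*

$$\Psi_\Lambda(W)=\mathcal BN\sum_a\log\Big(1+\frac{L\sigma_a(W)}{\mathcal B}\sqrt{\frac\Lambda N}\Big)\ \le\ L\|W\|_*\sqrt{N\Lambda}.$$

Since $g$ may change sign, the lemma applies to excess losses. This yields our main result.

**Theorem 1.** *Let $\ell$ be the hinge or ramp loss, let $P$ be arbitrary, and fix $h\in(0,1]$. With probability at least $1-\delta$, every $W$ with $\|W\|_*\le\mathcal W$ satisfies*

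$$R(f_W)-R^*\le2\big(\hat R_\ell(f_W)-\hat R_\ell(f^*)\big)+2h\mu(h)+C\,\frac{D\sqrt{\log(e+mh^2/D)}+\log(2/\delta)}{hm}.$$

The parameter $h$ appears only in the analysis, and different choices give different rates.

- *No noise assumption.* Take $h^2=\min\{1,(D+\log(2/\delta))/m\}$. The last two terms are $O(\sqrt{(D+\log(2/\delta))/m})$ whenever this quantity is at most one. By Hoeffding's inequality, $\hat R_\ell(f^*)$ can be replaced by $R_\ell(f^*)=R^*_\ell$ at the same cost. This is the form of (1), with $\sqrt{T+r}$ in place of $\sqrt T+n$.
- *Tsybakov noise.* If $\mu(h)=O(h^\alpha)$, then at fixed confidence and for large $m$ the last two terms can be made $O\big((D\sqrt{\log(e+m/D)}/m)^{(\alpha+1)/(\alpha+2)}\big)$.
- *Bounded noise.* If $\mu(h)=0$, the second term vanishes. With a margin, the first term is also nonpositive at $\hat W$, which gives the following result.

**Corollary 1.** *Let $P\in\mathcal P(\mathcal W,h)$, and let $\hat W$ solve (2) with the ramp loss. With probability at least $1-\delta$,*

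$$R(f_{\hat W})-R^*\le C\,\frac{D\sqrt{\log(e+mh^2/D)}+\log(2/\delta)}{hm}.$$

*The bound also holds in expectation, with $1$ in place of $\log(2/\delta)$. For $h=1$ it holds for the hinge and squared hinge losses as well.*

The next theorem treats general losses.

**Theorem 2.** *Let $\ell$ take values in $[0,\mathcal B]$ and be $L$-Lipschitz in the score, and let $P$ be arbitrary. Put*

$$D_\ell=LD+\mathcal B,\qquad\varepsilon(\tau)=\frac{D_\ell\sqrt{\log(e+\mathcal B/\tau)}+\mathcal B\log(1/\delta)}m .$$

*With probability at least $1-\delta$, every $W$ with $\|W\|_*\le\mathcal W$ satisfies*

$$R_\ell(f_W)\le\hat R_\ell(f_W)+C\big(\sqrt{\tau\,\varepsilon(\tau)}+\varepsilon(\tau)\big),\qquad\text{where }\tau=\max\{\hat R_\ell(f_W),\,D_\ell/m\}.$$

*In particular, $R_\ell(f_W)\le2\hat R_\ell(f_W)+C\varepsilon(D_\ell/m)$.*

In the leading term, the factor $\mathcal B$ of (1) has become $\tau\sqrt{\log(e+\mathcal B/\tau)}$. This is at most $2\mathcal B$ for $\tau\le\mathcal B$, and it tends to zero with $\tau$. The second branch of (1) remains available, even without its factor $\log d$, by $\|W\|_F\le\|W\|_*$ and the standard bound for Euclidean balls (Bartlett & Mendelson, 2002).

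Theorem 2 also covers the squared hinge loss, which Cheng et al. use for training. Its truncation at $1$ is $2$-Lipschitz and dominates the ranking error. Hence, for this loss and every distribution,

$$R(f_W)\le2\hat R_\ell(f_W)+C\,\frac{(D+1)\sqrt{\log(e+m/(D+1))}+\log(1/\delta)}m .$$

**Optimality.** The next theorem shows that these rates cannot be improved.

**Theorem 3.** *Let $N=T+d$, $D=\mathcal W\sqrt N$ and $\Lambda\ge6$. Suppose that*

$$mh^2\ge De^\Lambda,\qquad n\ge de^\Lambda,\qquad16\sqrt{N\Lambda}\le\mathcal W\le\min(T,d)\sqrt{N/\Lambda}.\tag{3}$$

*Then there are $n$ items in the unit ball, with $r=d$, for which the following hold.*

*(a) If $h\le1/2$, every estimator $\hat f$ satisfies*

$$\sup_{P\in\mathcal P(\mathcal W,h)}\mathbb E\big[R(\hat f)-R^*\big]\ge c\,\frac{D\sqrt\Lambda}{hm}.$$

*(b) If $h=1$, there is $P\in\mathcal P(\mathcal W,1)$ such that, for each of the three losses, the largest ranking error among the solutions of (2) has expectation at least $cD\sqrt\Lambda/m$.*

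Take $\Lambda=\log(mh^2/D)$. Whenever $\Lambda\ge6$, $h\le1/2$ and (3) holds, Corollary 1 and Theorem 3 show that the minimax excess ranking error is

$$\Theta\left(\frac{\mathcal W\sqrt{(T+d)\log(mh^2/D)}}{hm}\right).$$

Matrices of constant rank with entries of constant size have nuclear norm of order $\sqrt{Td}$. The value $\mathcal W=\sqrt{Td}$ satisfies the last condition in (3) as soon as $T\ge d\ge512\Lambda$. Taking instead $\Lambda=6$ and $h=e^3\sqrt{D/m}$ shows that $\sqrt{D/m}$ is optimal without a noise assumption. Part (b) shows that the bound of Theorem 2 at zero training loss is optimal.

**Comparison with RankSVM Separately.** Call a method *separate* if its predictions for each user depend only on that user's observations.

**Lemma 4.** *Let $T\ge d\ge2$ and $m\ge Td$, and let the items be the origin and the standard basis of $\mathbb R^d$. Every separate method has $\mathbb ER(\hat f)\ge Td/(16m)$ for some $P\in\mathcal P(\sqrt{Td},1)$.*

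On the same class, Corollary 1 gives the convex program (2) an expected error of $O\big(T\sqrt{d\log(e+m/(T\sqrt d))}/m\big)$. For a small target error $\epsilon$, joint training therefore needs $O(T\sqrt{d\log(1/\epsilon)}/\epsilon)$ comparisons, while separate training needs $\Omega(Td/\epsilon)$. The guarantee of Ledent et al. requires $\tilde O(T\sqrt d/\epsilon^2)$, which shows no advantage once $\epsilon<1/\sqrt d$.

## 6. Conclusions

Nuclear-norm constrained ranking achieves fast rates without a smooth loss and without any assumption on how users and items are sampled. Under bounded noise, and in the range (3), we determined the minimax rate up to a universal constant. We do not claim optimality outside this range. With noisy labels, the estimator that we prove optimal uses the non-convex ramp loss. For the hinge loss, Theorem 1 gives the same remainder, but the empirical excess loss need not vanish. We leave open whether an efficient algorithm attains the minimax rate on all of $\mathcal P(\mathcal W,h)$.

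## Appendix

### A. Proof of Lemma 1

We use an exponential inequality of the kind in Bercu & Touati (2008). For all real $x$,

$$e^{x-x^2/2}\le1+x+x^2/2.$$

For $x\ge0$ this follows from $\log(1+x)\ge x-x^2/2$, and for $x\le0$ from $e^x\le1+x+x^2/2$. Thus $Pe^{\lambda H-\lambda^2H^2/2}\le e^{\lambda PH+\lambda^2PH^2/2}$ for each $\omega$. By independence, the variable

$$F(\omega)=m\Big[\lambda(P_m-P)H-\tfrac{\lambda^2}2(P+P_m)H^2\Big]$$

satisfies $\mathbb Ee^{F(\omega)}\le1$. Fubini's theorem and Markov's inequality give $\mathbb E_\pi e^F\le2/\delta$ with probability at least $1-\delta/2$. Now apply the Donsker–Varadhan inequality $\mathbb E_\rho F\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^F$, and repeat the argument with $-H$. ∎

### B. Proof of Lemma 2

Let $\pi$ have density proportional to $\det(I+YY^\top)^{-\nu/2}=\det(I+Y^\top Y)^{-\nu/2}$, with $\nu=5N$.

*Marginals.* Write $Y=[Y',y]$ and $M=I+Y'Y'^\top$. Then $\det(I+YY^\top)=\det(M)(1+y^\top M^{-1}y)$. Substituting $y=M^{1/2}u$ gives

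$$\int\det(I+YY^\top)^{-\nu/2}\,dy=\det(M)^{-(\nu-1)/2}\int(1+\|u\|^2)^{-\nu/2}\,du .$$

So integrating out a column lowers $\nu$ by one, and the same holds for a row. We remove $T-1$ columns and $r-1$ rows. All the integrals converge because $\nu$ stays above $N$. Hence $\pi$ is well defined, and $Y_{11}$ has density proportional to $(1+y^2)^{-(2N+1)}$.

The integrals $J_t=\int(1+y^2)^{-t}dy$ satisfy $J_t/J_{t+1}=1+1/(2t-1)$. Also, $\pi$ is invariant under orthogonal maps on both sides. Therefore, for unit vectors $u$ and $v$,

$$\mathbb E\big(1+(u^\top Yv)^2\big)^N=\frac{J_{N+1}}{J_{2N+1}}\le\Big(1+\frac1{2N}\Big)^N\le2.\tag{4}$$

*Parts (i) and (ii).* Take $1/4$-nets of the two unit spheres, of sizes at most $9^r$ and $9^T$. The norm $\|Y\|_{\rm op}$ is at most twice the maximum of $|u^\top Yv|$ over the nets. By (4) and $N\ge2$,

$$\pi(\|Y\|_{\rm op}>10)\le9^N\cdot2\cdot26^{-N}\le1/2 .$$

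Let $Z$ have the law of $Y$ conditioned on $\|Y\|_{\rm op}\le10$. This gives (i). Conditioning at most doubles the expectation in (4), and $e^{x/25}\le1+x$ on $[0,100]$. This gives (ii).

*Part (iii).* Comparing densities, the divergence is at most

$$\log2+\frac{5N}2\,\mathbb E\Big[\log\det\big(I+(Z+A)^\top(Z+A)\big)-\log\det(I+Z^\top Z)\Big].$$

The matrices $Z$ and $-Z$ have the same law, and the average of the two matrices $(\pm Z+A)^\top(\pm Z+A)$ is $Z^\top Z+A^\top A$. By concavity of $\log\det$, the expectation is at most

$$\mathbb E\log\frac{\det(I+Z^\top Z+A^\top A)}{\det(I+Z^\top Z)}=\mathbb E\log\det\big(I+A(I+Z^\top Z)^{-1}A^\top\big)\le\log\det(I+AA^\top).\qquad∎$$

### C. Proof of Lemma 3

Projecting the columns of $W$ onto the span of the item differences preserves $f_W$ and increases no singular value. We may therefore assume $d=r$.

*Step 1: the chain.* For $t\ge0$ define

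$$\gamma_t=\mathcal B2^{-t},\qquad s_t=\frac{\gamma_t}{10L}\sqrt{\frac N\Lambda},\qquad S_t(x)=\operatorname{sign}(x)\,(|x|-\gamma_t)_+ .$$

Let $Z_0,Z_1,\dots$ be independent copies of $Z$. In this proof, $\mathbb E$ refers only to them. Put

$$G_t=S_t(g_{W+s_tZ_t}),\qquad\xi_t=g_{W+s_tZ_t}-g_W.$$

Let $u=(\boldsymbol x_j-\boldsymbol x_k)/2$, and let $I_i$ be the $i$-th basis vector of $\mathbb R^T$. The Lipschitz property gives

$$|\xi_t(z)|\le2Ls_t\,|u^\top Z_tI_i|.\tag{5}$$

We have $G_0=0$ because $|g|\le\mathcal B$. By (5) and Lemma 2(i), $G_t\to g_W$ uniformly. Hence

$$(P-P_m)g_W=\sum_{t\ge1}\mathbb E\,(P-P_m)(G_t-G_{t-1}).\tag{6}$$

*Step 2: the total variance.* Fix $z$ and write $g=g_W(z)$. The map $\chi_t(x)=x-S_t(x)$ clips $x$ to $[-\gamma_t,\gamma_t]$, and

$$G_t-g=\chi_t(\xi_t)-\chi_t(g+\xi_t)+S_t(\xi_t).$$

It follows that $|G_t-g|\le\min(|g|,2\gamma_t)+(|\xi_t|-\gamma_t)_+$.

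By (5) and Lemma 2(ii), $\mathbb E\exp(\Lambda\xi_t^2/\gamma_t^2)\le4$. Since $x_+\le e^{x-1}$ and $\Lambda\ge1$,

$$\mathbb E(|\xi_t|-\gamma_t)_+^2\le\mathbb E(\xi_t^2-\gamma_t^2)_+\le\frac{\gamma_t^2}\Lambda\,\mathbb E\,e^{\Lambda\xi_t^2/\gamma_t^2-\Lambda-1}\le2\gamma_t^2e^{-\Lambda}.$$

Therefore $v_t:=\mathbb E(G_t-g)^2\le2\min(g^2,4\gamma_t^2)+4\gamma_t^2e^{-\Lambda}$.

Consider $\sum_{t\ge0}\min(g^2,4\gamma_t^2)/\gamma_t$. The terms with $2\gamma_t\le|g|$ form a geometric series with sum at most $4|g|$, and so do the remaining terms. Thus $\sum_{t\ge0}v_t/\gamma_t\le16|g|+8\mathcal Be^{-\Lambda}$. Using $\mathbb E(G_t-G_{t-1})^2\le2v_t+2v_{t-1}$ and $\gamma_{t-1}=2\gamma_t$, we obtain, for every $z$,

$$\sum_{t\ge1}\frac{\mathbb E(G_t-G_{t-1})^2}{\gamma_t}\le96\,|g_W(z)|+48\,\mathcal Be^{-\Lambda}.\tag{7}$$

*Step 3: one inequality per scale.* For each $t\ge1$, apply Lemma 1 with prior $\pi\otimes\pi$, parameter $\lambda_t=\eta/(48\gamma_t)$, failure probability $\delta2^{-t}$, and

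$$H_t((A,A'),z)=S_t(g_{s_tA}(z))-S_{t-1}(g_{s_{t-1}A'}(z)).$$

None of these choices depends on $W$. With probability at least $1-\delta$, all the resulting inequalities hold.

Given $W$, let $\rho_t$ be the law of $(W/s_t+Z_t,\ W/s_{t-1}+Z_{t-1})$. Under $\rho_t$, the function $H_t$ is $G_t-G_{t-1}$. Put $b_a=10L\sigma_a(W)\sqrt{\Lambda/N}$. Lemma 2(iii) and $s_{t-1}\ge s_t$ give

$$\mathrm{KL}(\rho_t\|\pi\otimes\pi)\le2\log2+5N\sum_a\log(1+b_a^2/\gamma_t^2).$$

Sum the inequalities over $t$ and use (6). By (7), the variance terms total at most $\eta(P|g_W|+P_m|g_W|+\mathcal Be^{-\Lambda})$. Since $\sum_{t\ge1}\gamma_t\log(2^{t+3}/\delta)=\mathcal B\log(32/\delta)$, the other terms total at most

$$\frac{48}{\eta m}\Big[\mathcal B\log\frac{32}\delta+5N\sum_a\sum_{t\ge1}\gamma_t\log\Big(1+\frac{b_a^2}{\gamma_t^2}\Big)\Big].\tag{8}$$

*Step 4: the total divergence.* Let $b>0$ and $x=b/\mathcal B$. The function $\log(1+b^2/\gamma^2)$ decreases in $\gamma$. Comparing each term with the integral over $[\gamma_t/2,\gamma_t]$ gives

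$$\sum_{t\ge1}\gamma_t\log\Big(1+\frac{b^2}{\gamma_t^2}\Big)\le2\int_0^{\mathcal B}\log\Big(1+\frac{b^2}{\gamma^2}\Big)d\gamma=2\mathcal B\Big[\log(1+x^2)+2x\arctan\frac1x\Big].$$

We have $\log(1+x^2)\le2\log(1+x)$ and $2x\arctan(1/x)\le3.2\min(x,1)\le5\log(1+x)$. The sum is therefore at most $14\mathcal B\log(1+x)\le140\mathcal B\log(1+x/10)$. So the second term in the bracket of (8) is at most $700\Psi_\Lambda(W)$. The stated bound on $\Psi_\Lambda$ follows from $\log(1+x)\le x$. ∎

### D. Proofs of Theorem 1 and Corollary 1

The hinge loss dominates the ramp loss, and the two agree at $f^*$. It is therefore enough to treat the ramp loss. This loss equals $1-y\bar a$, where $\bar a$ is $a$ clipped to $[-1,1]$.

Let $g(a,z)=y(f^*-\bar a)$. Then $L=1$, $\mathcal B=2$ and $P_mg_W=\hat R_\ell(f_W)-\hat R_\ell(f^*)$. Conditioning on $(i,j,k)$, as in Zhang (2004), gives

$$Pg_W=P\big(|\beta|\,|f^*-\bar f_W|\big)\ge P\big(|\beta|\,\mathbf 1\{\operatorname{sign}f_W\ne f^*\}\big)=R(f_W)-R^*.$$

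Splitting according to whether $|\beta|\ge h$ gives

$$P|g_W|=P|f^*-\bar f_W|\le Pg_W/h+2\mu(h).\tag{9}$$

Set $\Lambda=\log(e+mh^2/D)$ and $Q=48\big(700D\sqrt\Lambda+2\log(64/\delta)\big)/m$. We use Lemma 3 twice, each time with failure probability $\delta/2$. Applied to $|g|$ with $\eta=1/3$, it gives

$$P_m|g_W|\le2P|g_W|+e^{-\Lambda}+\tfrac92Q.$$

Applied to $g$ with $\eta=h/6$, and combined with this bound and (9), it gives

$$\begin{aligned}Pg_W&\le P_mg_W+\tfrac h6\big(3P|g_W|+3e^{-\Lambda}+\tfrac92Q\big)+6Q/h\\&\le P_mg_W+\tfrac12Pg_W+h\mu(h)+\tfrac h2e^{-\Lambda}+7Q/h.\end{aligned}$$

Rearranging and using $he^{-\Lambda}\le D/(hm)$ proves Theorem 1.

For the corollary, $\bar f_{W^*}=f^*$ almost surely. Hence $\hat R_\ell(f_{\hat W})\le\hat R_\ell(f_{W^*})=\hat R_\ell(f^*)$, and also $\mu(h)=0$. Integrating the tail bound gives the bound in expectation. If $h=1$, then $W^*$ has zero hinge and squared hinge loss. Every minimizer of either loss then has zero ramp loss, so the same bounds apply. ∎

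### E. Proof of Theorem 2

Note that $\varepsilon(\tau)\ge D_\ell/m$. The claim is thus trivial if $D_\ell/m\ge\mathcal B$, and we assume otherwise. For integers $q\ge1$ put

$$\tau_q=\mathcal Be^{1-q},\qquad\varepsilon_q=\frac{D_\ell\sqrt q+\mathcal B\log(1/\delta)}m,\qquad\eta_q=\min\Big\{\frac13,\sqrt{\varepsilon_q/\tau_q}\Big\}.$$

Apply Lemma 3 to $\ell$ with $\Lambda=q$, $\eta=\eta_q$ and failure probability $\delta/(2q^2)$. Write $\Delta=R_\ell(f_W)-\hat R_\ell(f_W)$, and note that $\log(64q^2)\le C\sqrt q$. With probability at least $1-\delta$, for all $q$ and all feasible $W$,

$$\Delta\le\eta_q\big(\Delta+2\hat R_\ell(f_W)+\tau_q\big)+C\varepsilon_q/\eta_q.$$

Given $W$ with $\Delta\ge0$, choose $q$ such that $\tau_{q+1}<\tau\le\tau_q$. Then

$$\tfrac23\Delta\le3\eta_q\tau_q+C\varepsilon_q/\eta_q\le C\big(\sqrt{\tau_q\varepsilon_q}+\varepsilon_q\big).$$

Here $\tau_q\le e\tau$. Also $q\le\log(e\mathcal B/\tau)$, so $\varepsilon_q\le2\varepsilon(\tau)$. This proves the first claim. The second follows from $C\sqrt{\tau\varepsilon}\le\tau+C^2\varepsilon/4$, together with $\tau\le\hat R_\ell(f_W)+D_\ell/m$ and $\varepsilon(\tau)\le\varepsilon(D_\ell/m)$. ∎

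### F. Proof of Theorem 3

The items are divided into $s$ categories. Each of $T'$ users prefers one item in each category to a reference item, and the learner has to find it.

*Step 1: a code.* Let $K=\lfloor e^{\Lambda/2}\rfloor$ and $q=\lceil4\Lambda\rceil\le5\Lambda$. Then $K\ge16$ and $\log K\ge\Lambda/3$. By Hoeffding's inequality, each point of $\{\pm q^{-1/2}\}^q$ has inner product above $1/2$ with at most a fraction $e^{-q/8}\le1/K$ of the points. Greedy selection therefore gives unit vectors $u_1,\dots,u_K\in\mathbb R^q$ with pairwise inner products at most $1/2$.

*Step 2: items and matrices.* Suppose that $s\ge1$, $6s\Lambda\le d$ and $1\le T'\le T$. Then $\mathbb R^d$ contains $s$ disjoint blocks of $q$ coordinates and a further basis vector $\boldsymbol e_0$. Let $u_{b,l}$ be the copy of $u_l$ in block $b$, and put $u_{b,0}=0$.

The items are the vectors $u_{b,l}$ with $l\ge1$, the reference item $\boldsymbol e_0$, and the origin. Since $n\ge sK+2+d$, the remaining items can be chosen so that $r=d$.

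For $\theta\in\{0,\dots,K\}^{T'\times s}$, let $W_\theta$ have columns

$$\boldsymbol w_i=3\boldsymbol e_0+4\sum_{b=1}^su_{b,\theta_{ib}}\quad(i\le T'),\qquad\boldsymbol w_i=0\quad(i>T').$$

For $i\le T'$ and $l\ge1$, the score $\boldsymbol w_i^\top(u_{b,l}-\boldsymbol e_0)$ equals $1$ if $l=\theta_{ib}$ and is at most $-1$ otherwise. Moreover $\|\boldsymbol w_i\|^2\le25s$ and $\operatorname{rank}W_\theta\le\min(T',6s\Lambda)$. Hence

$$\|W_\theta\|_*\le5\sqrt{T's\,\min(T',6s\Lambda)}.\tag{10}$$

*Step 3: parameters.* Condition (3) implies $16\Lambda\le\mathcal W\sqrt{\Lambda/N}\le\min(T,d)$.

- If $T\ge d$, take $T'=T$ and $s=\lfloor\mathcal W/(16\sqrt{N\Lambda})\rfloor$. Then (10) is at most $5s\sqrt{6T\Lambda}\le\mathcal W$.
- If $T<d$, take $T'=\lfloor\mathcal W\sqrt{\Lambda/N}/3\rfloor$ and $s=\lfloor d/(6\Lambda)\rfloor$. Then (10) is at most $5T'\sqrt s\le\mathcal W$.

In both cases the requirements of Step 2 hold. Each floor loses at most a factor of two, and $\max(T,d)\ge N/2$. So the number $J=T's$ of *cells* $(i,b)$ satisfies

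$$\frac D{144\sqrt\Lambda}\le J\le\frac D{16\sqrt\Lambda}.\tag{11}$$

*Step 4: distributions.* Each cell $(i,b)$ contains $K$ comparisons, in which user $i$ compares $u_{b,l}$ with $\boldsymbol e_0$. Under $P_\theta$, each of these has probability

$$p=\frac{\log K}{12mh^2},$$

and its label has mean $h\operatorname{sign}f_{W_\theta}$. By (3) and (11), $JKp\le\sqrt\Lambda e^{-\Lambda/2}/384\le1/2$.

The remaining probability goes to user $1$ comparing the origin with $\boldsymbol e_0$, with label $-1$. Every $W_\theta$ gives this comparison the score $-3$. Thus $P_\theta\in\mathcal P(\mathcal W,h)$. By (11) and $\log K\ge\Lambda/3$,

$$\frac{Jhp}2\ge c\,\frac{D\sqrt\Lambda}{hm}.\tag{12}$$

*Step 5: part (a).* Draw $\theta$ uniformly from $\{1,\dots,K\}^{T'\times s}$. Fix a cell $(i,b)$ and condition on all other entries of $\theta$. Let $\theta'$ be $\theta$ with this entry set to $0$. The distributions $P_\theta$ and $P_{\theta'}$ differ only in the label of one comparison. For $h\le1/2$,

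$$\mathrm{KL}(P_\theta^{\otimes m}\|P_{\theta'}^{\otimes m})=mph\log\frac{1+h}{1-h}\le3mph^2=\tfrac14\log K.$$

Since $P_{\theta'}$ does not depend on $\theta_{ib}$, the mutual information between $\theta_{ib}$ and the sample is at most $\frac14\log K$. By Fano's inequality, every estimate of $\theta_{ib}$ is wrong with probability at least $1-\frac14-\frac{\log2}{\log K}\ge\frac12$.

Estimate $\theta_{ib}$ by the first $l$ in the cell on which $\operatorname{sign}\hat f=1$, and by $1$ if there is none. If this estimate is wrong, then $\operatorname{sign}\hat f$ differs from $f^*$ somewhere in the cell. That contributes at least $hp$ to the excess error. Summing over cells, the excess error averaged over $\theta$ is at least $Jhp/2$, and (12) completes the proof.

*Step 6: part (b).* Take $h=1$ and $P=P_{\mathbf 0}$, under which every label is $-1$. Let $U$ be the number of comparisons in a given cell that are absent from the sample. Since $p\le1/2$,

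$$\mathbb EU=K(1-p)^m\ge Ke^{-2pm}=K^{5/6}\ge1.$$

Since $(1-2p)^m\le(1-p)^{2m}$, we also have $\mathbb EU^2\le\mathbb EU+(\mathbb EU)^2\le2(\mathbb EU)^2$. The Cauchy–Schwarz inequality gives $\Pr(U>0)\ge1/2$.

In each cell, let $\theta_{ib}$ be the index of an absent comparison if one exists, and $0$ otherwise. Then $W_\theta$ is feasible and has margin at least $1$ on the whole sample. It therefore solves (2) for all three losses. Its ranking error is $p$ times the number of cells with $U>0$, which has expectation at least $Jp/2$. Now apply (12). ∎

### G. Proof of Lemma 4

Draw $\boldsymbol w$ uniformly from $\{\pm1\}^d$ and let $W^*=\boldsymbol w\mathbf 1^\top$, so that $\|W^*\|_*=\sqrt{Td}$. Any user who compares the basis vector $\boldsymbol e_l$ with the origin reports the label $w_l$. Give probability $1/(2m)$ to each pair $(i,l)$ with $l\ge2$, and give the rest to $(1,1)$. This distribution belongs to $\mathcal P(\sqrt{Td},1)$.

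A pair $(i,l)$ with $l\ge2$ is absent from the sample with probability $(1-1/(2m))^m\ge1/2$. On that event, the observations of user $i$ are independent of $w_l$. A separate method then errs on this pair with probability $1/2$. The expected error, averaged over $\boldsymbol w$, is therefore at least $T(d-1)/(8m)\ge Td/(16m)$. ∎
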